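# Opinion Dynamics in Regular Networks of Large Degree: Prediction, Fragmentation and Sizes of the Survivors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion dynamics of Kempe et al. and of Mai, Panageas and Vazirani, the $n$ types of a population are the vertices of a graph, and mass migrates along edges from smaller to larger types. Mai et al. asked which outcomes are likely from a uniformly random start. We study this question on nearly regular graphs whose degree $d$ tends to infinity, with one smooth, nondegenerate migration rule on all edges.

We show that the dynamics follows a simple race among the types, which does not depend on the rule. On every such graph, with high probability, the race locates at least $1/2-o(1)$ of the limit mass, and at least $(1/2-o(1))n/d$ types survive. The race gives the whole limit vector, up to $o(1)$ in $\ell_1$, on powers of cycles, Hamming graphs, $G(n,p)$ with $np\ge\ln^6n$, and graphs with codegrees $o(d)$. For codegrees $o(d)$, and for $G(n,p)$ with fixed $p$, the sizes of the large survivors decay geometrically with their rank.

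We also consider the model with births and deaths, on arbitrary graphs. For every positive birth probability, the number of types is eventually logarithmic in the inverse of the death threshold.

## 1 Introduction

Parties, languages and technical standards compete for members, and the larger of two similar competitors usually has the advantage. Yet the competition seldom leaves a single winner. Axelrod [1] asked why differences persist when every interaction reduces them. A model that explains this should also say how many groups remain, which ones they are, and how large they become.

Kempe, Kleinberg, Oren and Slivkins [5] proposed a model in which a graph records which types are similar enough to influence each other. In their global model, mass moves along each edge towards the larger endpoint. They proved that every trajectory converges, and that the stable equilibria are those supported on independent sets. Mai, Panageas and Vazirani [8] simplified the rule. Under a bound on the flows, they proved that a uniformly random initial vector almost surely leads to an independent set.

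These results allow very different outcomes. An independent set of the hypercube may be a single type, which means consensus, or half of all the types. Mai et al. therefore posed the *average case analysis* as an open problem: which independent sets have large regions of attraction? Stability analysis does not answer this, because the outcome is decided far from equilibrium. Even the direction of the flow on an edge can change, since a type with more mass to draw on can overtake a larger neighbor.

For regular graphs of large degree we describe the outcome by the following **race**.

> Initially every type is *free* and has a score equal to its initial mass. Each score grows at a rate equal to the fraction of that type's neighbors that are free. When the score of a free type reaches 1, the type *wins*. It *captures* itself and all its free neighbors, and these are no longer free.

The race predicts that a winner which captures $m$ of the $n$ types ends with mass about $m/n$.

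### 1.1 Our results and techniques

Except in Section 5, we assume that the graph is nearly regular with degree $d\to\infty$, and that the initial vector is uniform on the simplex. No relation between $n$ and $d$ is required. All edges use the same rule, and the flow has positive slope in the difference of the two masses at zero. This covers the rule of [8] for a common $C^2$ function $F$ with $F'(0)>0$. It also covers the discrete-time global model of [5].

**Prediction.** Our main result, Theorem 3.1, concerns the winners of the race up to any fixed time on its natural scale. On every nearly regular graph, almost all of them survive, eliminate their neighbors, and end with the predicted mass.

Suppose in addition that the graph has no large sparse induced subgraph, or that its codegrees are $o(d)$. Then the race determines the limit vector up to $o(1)$ in $\ell_1$ (Theorem 4.4). This includes Hamming graphs, which are Axelrod's spaces of types, and powers of cycles, which model bounded confidence. On these graphs the limit is asymptotically the same for all rules. In particular it does not depend on the strength of selection in [5].

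**Fragmentation.** On every nearly regular graph, with high probability, at least $(1/2-o(1))n/d$ types survive (Theorem 4.2). For comparison, a disjoint union of cliques has no independent set larger than $n/(d+1)$.

**Sizes.** If the codegrees are $o(d)$, as in the hypercube, then about $(n/d)\ln(1/\theta)$ types end with mass at least $\theta d/n$, for each fixed $\theta\in(0,1)$. On $G(n,p)$ with fixed $p$, the $k$th largest mass tends to $p(1-p)^{k-1}$ (Theorem 4.7). In these two cases the race reduces to the greedy algorithm, run in order of initial mass. In general it does not, and Example 4.5 computes a region of attraction that shows the difference.

**Births and deaths.** Mai et al. bounded the number of types when births are frequent, and asked whether it can explode when they are rarer. A short separate argument shows that it cannot, on any graph (Theorem 5.1).

The race arises as follows. The reciprocal of a large mass decreases at a rate close to the total mass of the neighbors. When the reciprocal nears zero, the type grows abruptly and drains its neighborhood. This slows down its competitors. The reciprocals of the leading types differ only by a relative amount of order $1/\ln d$, so we need a second-order analysis of the long quiet phase before these events.

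The main difficulty is that near-ties between neighbors do occur. We cannot follow the dynamics through them, and the resulting errors depend on the same randomness that decides later ties. We therefore enclose both the race and the dynamics in a third process, which records what is certain and what is only possible. Its jump rates are explicit, and its uncertainty satisfies a linear Gronwall inequality.

### 1.2 Related work

Average case analysis through regions of attraction was developed by Panageas and Piliouras [11] for replicator dynamics in potential games. We know of no earlier asymptotic description of these regions for the dynamics of [5, 8] on large graphs.

The closest result on the number of survivors is due to Berenbrink, Götte, Hoefer and Koglin [2]. They study a stochastic voter model on a graph of opinions, in which larger opinions have no advantage. On every graph they show that an opinion survives with probability at least its share of the initial mass of its closed neighborhood. Their martingale argument uses the randomness of the updates, which is absent here. Luck and Mehta [7] study the survivors of a different deterministic competition with random initial masses. Mooij and Kryven [9] use competitive Lotka–Volterra equations to find maximal independent sets.

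The random greedy independent set is classical; see [3, 6, 12]. Our contribution in Section 4.3 is its connection with the migration dynamics. We use the differential equation method [12] and the argument by decreasing paths from [6, 10]. The enclosing process is in the spirit of bounding chains [4]. The monotonicity in Lemma 2.1, on which Section 5 also rests, comes from [5].

**Organization:** Section 2 defines the dynamics and the race. Section 3 proves that the dynamics follows the race. Section 4 derives the average case results, and Section 5 treats births and deaths.

## 2 Preliminaries

**Notation:** The graph $G=(V,E)$ has $n$ vertices, called types, and maximum degree $d$. We put $L=\ln d$, and call $G$ *nearly regular* if all degrees are at least $(1-L^{-2})d$. The set of neighbors of $u$ is $N_u$. We write $N[u]=N_u\cup\{u\}$ and $N[A]=\bigcup_{u\in A}N[u]$. The *codegree* of distinct types $u,v$ is $|N_u\cap N_v|$.

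Asymptotic statements refer to $d\to\infty$. The positive constants $C,c$ may change from line to line, and depend only on the rule and on a fixed time horizon. The notation $\tilde O$ also hides powers of $\ln L$.

### 2.1 Migration dynamics

Fix a symmetric Lipschitz function $\kappa:[0,1]^2\to(0,\infty)$ with $|x-y|\kappa(x,y)\le1$. The population vector evolves by

$$x_u^{(t+1)}=x_u^{(t)}+\sum_{v\in N_u}x_u^{(t)}x_v^{(t)}\big(x_u^{(t)}-x_v^{(t)}\big)\,\kappa\big(x_u^{(t)},x_v^{(t)}\big).\tag{1}$$

The total mass stays equal to 1, and $x_u^{(t+1)}\ge(x_u^{(t)})^2$, so positive masses stay positive. The rule of [8] is $\kappa(x,y)=F(x-y)/(x-y)$, with $F$ odd and increasing. The global model of [5], with selection strength $\alpha>1$ and switching probability $\pi$, is

$$\kappa(x,y)=\frac{\pi(\alpha-1)}{(1+(\alpha-1)x)(1+(\alpha-1)y)}.$$

**Lemma 2.1 (Rich get richer [5]).** *For every $k$, the sum of the $k$ largest masses is nondecreasing. The limit $x^\infty=\lim_t x^{(t)}$ exists.*

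*Proof.* All flow between a set of $k$ largest types and its complement enters that set. So the sum increases by at least the flow across this cut. These sums converge. Hence the sorted vector converges and all flows tend to zero. A bounded sequence with finitely many limit points and vanishing increments converges. ∎

A type *survives* if $x_u^\infty>0$.

### 2.2 The race

We generate the uniform initial vector as $x_u^{(0)}=\xi_u/Z$. Here the $\xi_u$ are independent exponential variables of mean 1, and $Z=\sum_u\xi_u$. The *threshold* of $u$ is $\sigma_u=L-\xi_u$, so that $\Pr[\sigma_u\le s]=e^s/d$ for $s\le L$.

An affine change of time and scores puts the race in the following form. Time $s$ starts at $-\infty$. Let $V_s$ be the set of free types, and let $a_u(s)=|N_u\cap V_s|/|N_u|$. The *clock* of $u$ is

$$\Lambda_u(s)=s-\int_{-\infty}^s(1-a_u(y))\,dy.\tag{2}$$

A free type $u$ wins when $\Lambda_u$ reaches $\sigma_u$. It then captures the free types of $N[u]$.

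Let $m_u$ be the number of types captured by $u$, except that $m_u=1$ if $u$ stays free forever. Then $\sum_um_u=n$, and the vector $m$ is a deterministic function of $x^{(0)}$.

### 2.3 Definitions and basics

Since $\Lambda_u(s)\le s$, a type that has won by time $s$ has $\sigma_u\le s$. Therefore

$$\Pr[u\text{ wins by time }s]\le e^s/d,\qquad \Pr[u\notin V_s]\le2e^s.\tag{3}$$

Given the past of the race, all that is known about the threshold of a free type is that it exceeds the clock. So for $s<L$ a free type wins at rate

$$a_u\,e^{\Lambda_u}/(d-e^{\Lambda_u}).\tag{4}$$

Almost surely no two types win at the same time.

**Definition 2.2 (Realized winner).** A winner $u$ is *realized* if it survives, none of its neighbors survives, and $|nx_u^\infty-m_u|\le dL^{-1/4}$.

## 3 The dynamics follows the race

This section proves the following theorem. Its bound should be compared with the probability of winning, which is of order $1/d$.

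**Theorem 3.1 (Winners are realized).** *Fix $\kappa$ and a horizon $\bar s\ge0$. There are $C$ and $d_0$ such that, for every nearly regular graph with $d\ge d_0$ and every type $o$,*

$$\Pr[\,o\text{ wins by time }\bar s\text{ and is not realized}\,]\le\frac{C}{d\,L^{1/4}}.$$

Fix $o$, write $\operatorname{dist}(u)$ for the distance from $o$ to $u$, and put

$$\ell=100\ln L,\qquad\delta=L^{-1/2},\qquad s_0=-2\ell,\qquad s^*=\bar s+1,\qquad R=2\lceil\ell\rceil+1.$$

We assume throughout that $d$ is large. In particular $s^*-s_0\le3\ell$.

### 3.1 A cautious race

We distinguish three kinds of types.

- A type is *heavy* if $\xi_u>\ell$, which has probability $L^{-100}$. Otherwise it is *light*.
- A type is a *candidate* if $\sigma_u\le\ln L$, which has probability $L/d$.
- A type is *early* if $\sigma_u\le-\ell$, which has probability $L^{-100}/d$.

Let $B_0$ consist of the early types and their neighbors. Let $B_{i+1}$ consist of $B_i$ and the types with more than $dL^{-30}$ neighbors in $B_i$. By Markov's inequality, a given type lies in $B_0$, $B_1$, $B_2$ with probability at most $2L^{-100}$, $3L^{-70}$, $4L^{-40}$ respectively.

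Let $P_0$ consist of the early types, the candidates in $B_2$, and all types with $\operatorname{dist}(u)>R$. We will not try to predict these types. Conditioning on the set of early types gives

$$\Pr[u\in P_0]\le5L^{-39}/d\qquad\text{if }\operatorname{dist}(u)\le R.\tag{5}$$

The *cautious race* runs on $[s_0,s^*]$. It maintains growing sets $W\subseteq P$ of certain and possible winners, starting from $W=\emptyset$ and $P=P_0$. Define

$$A_u^+=N_u\setminus N[W],\qquad A_u^-=N_u\setminus N[P\setminus\{u\}],\qquad a_u^\pm=\frac{|A_u^\pm|}{|N_u|},$$

$$\Lambda_u^\pm(s)=s_0\pm\delta+\int_{s_0}^sa_u^\pm(y)\,dy.$$

There are two rules.

1. A type $u\notin P\cup N[W]$ enters $P$ when $\Lambda_u^+$ reaches $\sigma_u$. Call this time $\rho_u$.
2. A type $u\in P\setminus P_0$ enters $W$ when $\Lambda_u^-$ reaches $\sigma_u$, provided it then has no neighbor in $P$. Call this time $\rho_u'$.

This process depends only on the candidates and their thresholds. The sets $A_u^\pm$ decrease with time, and $A_u^-\subseteq A_u^+$ while $u\notin W$. No member of $W$ ever has a neighbor in $P$.

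**Lemma 3.2 (Little uncertainty).** *We have*

$$\Pr[o\in P(\bar s)\setminus W(s^*)]\le\frac{C\delta}d,\qquad \mathbb E\Big[\mathbf 1_{o\in W(s^*)}\big(a_o^+(\rho_o)-a_o^-(\rho_o')\big)\Big]\le\frac{C\delta}d.$$

*Proof.* Reveal the early types, then the candidates in $B_2$, and then the cautious race as it unfolds. For $u\notin P\cup B_2$ we know only a lower bound on $\sigma_u$. So every type enters $P$ at rate at most

$$a_u^+e^{\Lambda_u^+}/(d-e^{\Lambda_u^+})\le6e^sa_u^+(s)/d.\tag{6}$$

In particular, each set $N[w]$ acquires new members of $P$ at rate at most $C$.

Call $j$ *pending* while $j\in P\setminus W$. Let $\Pi_j(s)$ be the expected time for which $j$ is pending during $[s_0,s]$. Put

$$U=N[P]\setminus N[W],\qquad b_j=|N_j\cap U|/|N_j|.$$

For $j\notin P$ we have $0\le a_j^+-a_j^-\le b_j$. Let $\Gamma_r(s)$ be the maximum, over $\operatorname{dist}(w)\le r$, of the expected time that $w$ spends in $U$ during $[s_0,s]$.

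Suppose that $j$ enters $P$ by rule 1 at time $\rho\le s$. Its lower clock still has to advance by

$$\gamma=\Lambda_j^+(\rho)-\Lambda_j^-(\rho)\le2\delta+\int_{s_0}^\rho b_j(y)\,dy.$$

Put $\vartheta=2\gamma/a_j^-(\rho)$, with $\vartheta=\infty$ if the denominator vanishes. If $j\notin U(\rho-)$, then $j$ has no neighbor in $P$ at time $\rho$. In that case $j$ is pending for time at most $\vartheta$, unless within that time a neighbor enters $P$ or $A_j^-$ loses more than half of its members. By (6) and Markov's inequality, these exceptions have conditional probability at most $C\vartheta$. The conditional expected pending time up to $s$ is thus at most

$$(s-\rho)\mathbf 1_{j\in U(\rho-)}+\min\{s-\rho,\ C\vartheta(1+s-\rho)\}.$$

The rate (6) contains the factor $a_j^+=(a_j^+-a_j^-)+a_j^-$. The product of this factor and the last display is at most

$$(s-\rho)\big(\mathbf 1_{j\in U(\rho-)}+b_j(\rho-)\big)+C\gamma(1+s-\rho).$$

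Thus the possibly small denominator of $\vartheta$ cancels. We integrate against $6e^\rho\,d\rho/d$. For this we use $e^\rho(1+s-\rho)\le Ce^{\rho/2}$ and, for $\varphi\ge0$,

$$\int_{s_0}^se^\rho(s-\rho)\varphi(\rho)\,d\rho\le\int_{s_0}^se^y\int_{s_0}^y\varphi(\rho)\,d\rho\,dy.$$

The case $j\in P_0$ is covered by (5). For $\operatorname{dist}(j)\le r\le R$ we obtain

$$d\,\Pi_j(s)\le C\delta+C\int_{s_0}^se^{y/2}\,\Gamma_{r+1}(y)\,dy.\tag{7}$$

If $w\in U$, then some member of $N[w]$ is pending. Hence, for $r\le R-2$,

$$\Gamma_r(s)\le C\delta+C\int_{s_0}^se^{y/2}\,\Gamma_{r+2}(y)\,dy.$$

Iterate this $k=\lceil\ell\rceil$ times, and use $\Gamma_R\le3\ell$ and $\int_{-\infty}^{s^*}e^{y/2}dy\le C$. This gives

$$\Gamma_1(s^*)\le C\delta+3\ell\,C^k/k!=O(\delta).$$

By (7), $\Pi_o(s^*)\le C\delta/d$. The first claim follows, since on its event $o$ is pending for a unit of time.

For the second claim, split the difference into $a_o^+(\rho_o)-a_o^-(\rho_o)$ and the decrease of $a_o^-$ while $o$ is pending. By (6), their expectations are at most $C\Gamma_1(s^*)/d$ and $C\Pi_o(s^*)$ respectively. ∎

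### 3.2 The good event

Let $\mathcal G$ be the event that the following hold for every $u$ with $\operatorname{dist}(u)\le R+3$.

- **(G1)** $|Z-n|\le n/L$ and $\xi_u\le L^2$.
- **(G2)** The type $u$ has at most $2dL^{-100}$ heavy neighbors.
- **(G3)** For $k=1,2,3$, and for $A$ equal to $N_u$ or to any of the sets $A_u^\pm(s)$,
$$\Big|\sum_{w\in A\text{ light}}\xi_w^k-k!\,|A|\Big|\le dL^{-50}.$$

**Lemma 3.3 (Concentration).** $\Pr[\mathcal G]\ge1-d^{-2}$.

*Proof.* There are $e^{O(\ell L)}$ types to consider, and $\Pr[\xi_u>L^2]=e^{-L^2}$. By Chernoff bounds, the condition on $Z$ and each instance of (G2) fail with probability at most $e^{-\sqrt d}$.

For (G3), condition on the candidates and their thresholds. This fixes the $O(d)$ sets $A$ belonging to $u$. For the non-candidates $w$, the variables $\xi_w^k\mathbf 1_{\xi_w\le\ell}$ are independent, are bounded by $\ell^3$, and have mean $k!+\tilde O(L^{-100})$. By Hoeffding's inequality, their sum over $A$ is within $dL^{-60}$ of its mean, except with probability $e^{-\sqrt d}$. The candidates are heavy, so (G2) bounds their number. A union bound finishes the proof. ∎

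The remaining lemmas of this section are deterministic and assume $\mathcal G$.

**Lemma 3.4 (The race is enclosed).** *For $s\in[s_0,s^*]$, the set of types that have won by time $s$ contains $W(s)$ and is contained in $P(s)$. For $u\in W(s^*)$,*

$$|A_u^-(\rho_u')|\le m_u-1\le|A_u^+(\rho_u)|.$$

*Proof.* The winners up to time $s_0$ are early, so the inclusions hold at $s_0$. Let $u\notin P_0$ be a candidate. Then $u\notin B_1$, so at most $dL^{-30}$ of its neighbors are captured by time $s_0$. By (G1), none is captured before time $-L^2$. Hence $|\Lambda_u(s_0)-s_0|\le2L^{-28}<\delta$.

Suppose that the inclusions hold before time $s$ and that $u$ has not won before $s$. Then $a_u^-\le a_u\le a_u^+$ before $s$, and so

$$\Lambda_u^-(s)<\Lambda_u(s)<\Lambda_u^+(s).$$

If $u$ wins at $s$, then $u\notin N[W]$ before $s$ and $\Lambda_u^+$ has already passed $\sigma_u$. So $u$ is already in $P$. If $u$ enters $W$ at $s$, then it has no neighbor in $P$ and was free until $s$. But its clock has already passed $\sigma_u$, a contradiction. Thus the inclusions never fail.

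A type $u\in W(s^*)$ therefore wins between $\rho_u$ and $\rho_u'$. The set of neighbors that it captures lies between $A_u^-(\rho_u')$ and $A_u^+(\rho_u)$. ∎

### 3.3 The quiet phase

Put $X_u=Zx_u$, so that $X_u=\xi_u$ initially. Until the end of this section, "mass" refers to $X$. Define

$$z_u=\frac1{X_u},\qquad S_u=\frac1d\sum_{v\in N_u}X_v,\qquad Q_u=\frac1d\sum_{v\in N_u}X_v^2,\qquad h=\frac{\kappa(0,0)\,d}{Z^2}=O(1/d).$$

A prime on $X$ or $z$ denotes the value at the next step. Rule (1) becomes

$$X_u'=X_u(1+hr_u),\qquad r_u=\frac1d\sum_{v\in N_u}\kappa_{uv}X_v(X_u-X_v).\tag{8}$$

Here $\kappa_{uv}=\kappa(x_u,x_v)/\kappa(0,0)$ lies in $[c,C]$ and equals $1+O((X_u+X_v)/d)$. Consequently

$$-CQ_u\le r_u\le CX_u^2.\tag{9}$$

Since $1/(1+y)\ge1-y$ for $y>-1$, we always have

$$z_u'-z_u\ge-\frac hd\sum_{v\in N_u:\,X_v\le X_u}\kappa_{uv}X_v.\tag{10}$$

If $X_u\ge1$ and all masses in $N[u]$ are at most $L^5$, then expanding (8) gives

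$$z_u'-z_u=-h\big(S_u-z_uQ_u+O(d^{-1/2})\big).\tag{11}$$

To step $t$ we attach $\tau=ht$ and the race time $s=L^2\tau-L-1$. So $\tau\le2/L$ for $s\le s^*$. We write $X_u(s)$ for the value at the last step not after $s$. A step lasts for race time $O(L^2/d)$. Rounding times to steps, and replacing sums of the monotone functions $a_u^\pm$ by integrals, therefore causes errors far smaller than those displayed below.

**Lemma 3.5 (A priori bounds).** *The following hold up to time $s^*$.*

1. *Every light type $w$ satisfies $X_w\le\xi_w+C\xi_w^3/L$.*
2. *If $\operatorname{dist}(u)\le R+3$, then $X_u(s)\le L^2$ for $s\le\sigma_u-C$.*

*Proof.* While $X_w\le2\xi_w$, its total increase is at most $C\xi_w^3\tau$ by (9). For a light type this is less than $\xi_w$, which proves part 1.

While $X_u\le L^2$, the sum in (10) is at most $d(1+C/L)$. Indeed, part 1 and (G3) bound the light terms, and (G2) bounds the heavy terms by $O(dL^{-98})$. So $z_u\ge1/\xi_u-\tau(1+C/L)$. By convexity, $1/\xi_u\ge1/L+\sigma_u/L^2$. Thus $L^2z_u(s)\ge\sigma_u-s-C$. After increasing $C$ by 1, part 2 follows by induction on the steps. ∎

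In particular, within distance $R+3$ of $o$, non-candidates have mass at most $L^2$ until $s^*$, and non-early types have mass at most $L^2$ until $s_0$. We also record a consequence of part 1, (G2) and (G3). The neighbors of $u$ of mass at most $L^3$ contribute $O(1)$ to $S_u$ and $Q_u$, and the heavy ones among them contribute $O(L^{-94})$.

**Lemma 3.6 (Reciprocal masses are clocks).** *Every candidate $u\notin P_0$ satisfies*

$$L^2z_u(s_0)=\sigma_u-s_0+\tilde O(1/L).$$

*Proof.* We work up to time $s_0$ and improve the estimates in three rounds.

First let $w\notin B_0$ be light, with $\operatorname{dist}(w)\le R+2$. It has no early neighbor, so $Q_w\le C$. By (9) and Lemma 3.5, $X_w=\xi_w+\tilde O(1/L)$.

Next let $w\notin B_1$, with $\operatorname{dist}(w)\le R+1$. Its heavy neighbors and its neighbors in $B_0$ contribute $\tilde O(L^{-30})$ to $S_w$ and $Q_w$. The first round and (G3) give

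$$S_w=1+\tilde O(1/L),\qquad Q_w=2+\tilde O(1/L).$$

If $w$ is light, then $r_w=\xi_w-2+\tilde O(1/L)$, and so

$$X_w=\xi_w+\tau(\xi_w^2-2\xi_w)+\tilde O(L^{-2}).$$

Finally, $u\notin B_2$, so this expansion holds for all but $O(dL^{-30})$ neighbors of $u$. By (G3), the coefficient of $\tau$ averages to $O(L^{-50})$. Hence $S_u=1+\tilde O(L^{-2})$. Also $Q_u=2+\tilde O(1/L)$ by the second round. By (11), $z_u$ decreases from $1/\xi_u\le2/L$, with

$$z_u'-z_u=h\big(-1+2z_u+\tilde O(L^{-2})\big).$$

Summing once gives $z_u=1/\xi_u-\tau+\tilde O(L^{-2})$. Substituting this and summing again gives

$$z_u=\frac1{\xi_u}-\tau+\frac{2\tau}{\xi_u}-\tau^2+\tilde O(L^{-3}).$$

Now insert $\tau=1/L+(s_0+1)/L^2$ and $1/\xi_u=1/L+\sigma_u/L^2+\tilde O(L^{-3})$, which holds because $|\sigma_u|\le\ell$. ∎

### 3.4 Absorption of the neighborhood

A type that is far enough ahead of its neighbors is safe, whatever happens in the rest of the graph.

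**Lemma 3.7 (Isolation).** *Suppose that at some step $X_u\ge d^{3/4}$ and $X_v\le L^3$ for all $v\in N_u$. From that step on, $u$ loses no mass, and $X_v'\le(1-ch\sqrt d)X_v$ for all $v\in N_u$.*

*Proof.* The term of $u$ in $r_v$ is at most $-cX_u^2/d\le-c\sqrt d$. The other terms add up to at most $CL^6$. So the conclusion holds for one step, and it preserves the hypothesis. ∎

**Lemma 3.8 (The dynamics is enclosed).**

1. *If $s\in[s_0,s^*]$ and $u\notin P(s)$, then $X_u\le L^3$ from step 0 until time $s$.*
2. *If $u\in W(s^*)$, then the hypothesis of Lemma 3.7 holds at some step before $\rho_u'$. From time $\rho_u'$ on, all neighbors of $u$ have mass at most $1/d$.*
3. *If $u\in W(s^*)$, then*
$$|A_u^-(\rho_u')|-Cd/L\le X_u^\infty\le|A_u^+(\rho_u)|+Cd/L.$$

*Proof.* We prove parts 1 and 2 together, by induction on the steps. Part 1 holds until $s_0$ by Lemma 3.5. Part 2 for $u$ will use part 1 only until $\rho_u'$. Part 1 at a new step will use part 2 only for the types that were in $W$ at the previous step.

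*Part 1.* Non-candidates are covered by Lemma 3.5, and neighbors of $W$ by part 2. So let $u$ be a candidate outside $P\cup N[W]$ at the current time $s$. Then $\Lambda_u^+(s)<\sigma_u$.

At every step since $s_0$, the sum in (10) has been at most $|A_u^+|+Cd/L$. Indeed, the neighbors outside $A_u^+$ have mass at most $1/d$, the heavy terms are negligible, and Lemma 3.5 and (G3) bound the remaining terms. By Lemma 3.6, at the next step

$$L^2z_u\ge\sigma_u-\Lambda_u^+(s)+\delta-\tilde O(1/L)\ge\delta/2.$$

Hence $X_u\le2L^2/\delta\le L^3$.

*Part 2.* Let $s_1<s_2$ be the times at which $\Lambda_u^-$ equals $\sigma_u-3\delta/4$ and $\sigma_u-\delta/2$. The function $a_u^-$ is nonincreasing and at most 1. Therefore

$$s_2-s_1\ge\delta/4,\qquad\rho_u'-s_2\ge\delta/2,\qquad a_u^-\ge a_0:=\delta/(6\ell)\ \text{ on }[s_0,s_2].$$

Until $\rho_u'$, all neighbors of $u$ have mass at most $L^3$. So $S_u,Q_u\le C$, and (9) gives $z_u\le3/L$.

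Let $D(s)$ be the sum of $hX_u^2/d$ over the steps completed by time $s$. Let $s\le\rho_u'$, and let $w\in A_u^-(s)$ be light. Until time $s$, the neighbors of $w$ other than $u$ have mass at most $L^3$. In one step, $w$ loses at most a fraction $Ch$ of its mass to them, and at most a fraction $ChX_u^2/d$ to $u$. Hence

$$X_w(s)\ge\xi_w\big(1-C/L-CD(s)\big).\tag{12}$$

By (G3), $S_u\ge a_u^--C/L$ as long as $D\le1/L$.

We claim that $X_u$ reaches $L^5$ by time $s_1$. Otherwise $D\le L^{10}/d$ until $s_1$. Then (11) and Lemma 3.6 give the impossible bound

$$L^2z_u(s_1)\le\sigma_u-\Lambda_u^-(s_1)-\delta+\tilde O(1/L)=-\delta/4+\tilde O(1/L)<0.$$

Now consider the steps before $s_2$ at which $L^5\le X_u<d^{3/4}$. As long as $D\le1/L$, equation (8) gives

$$ca_0hX_u^2\le X_u'-X_u\le ChX_u^2.$$

The upper bound shows that $X_u'\le2d^{3/4}$. The lower bound shows that $X_u$ increases by at least $ca_0d$ times the increase of $D$. Therefore

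$$D\le L^{10}/d+Cd^{-1/4}/a_0=o(1/L)$$

throughout these steps, and the condition on $D$ never fails. Each of these steps multiplies $X_u$ by at least $1+ca_0hL^5$. So they last for race time $O(1/(a_0L^2))=o(\delta)$.

Thus $X_u$ first reaches $d^{3/4}$ at a time $\hat s\le s_2$, and $\hat s\ge\rho_u$ by part 1. Lemma 3.7 applies at $\hat s$. From time $\rho_u'$ on, every neighbor has mass at most $L^3\exp(-c\delta\sqrt d/L^2)\le1/d$.

*Part 3.* By (9) and Lemma 3.7, the total mass received by a neighbor $v$ after $\hat s$ is at most

$$C\sum_thX_v^3\le CL^6X_v(\hat s)/\sqrt d.$$

So $v$ passes at most $(1+1/L)X_v(\hat s)$ to $u$. As in part 1, $\sum_{v\in N_u}X_v(\hat s)\le|A_u^+(\rho_u)|+Cd/L$. Together with $X_u(\hat s)\le2d^{3/4}$, this proves the upper bound.

By (12), a light type $w\in A_u^-(\rho_u')$ has mass at least $\xi_w(1-C/L)$ at time $\hat s$. By time $\rho_u'$ it has lost at most $C\xi_w/L$ to types other than $u$, and it retains at most $1/d$. The rest has gone to $u$. Summing with (G3) proves the lower bound. ∎

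*Proof of Theorem 3.1.* Suppose that $\mathcal G$ holds and that $o$ wins by time $\bar s$. Then $o\in P(\bar s)$ by Lemma 3.4. By Lemma 3.2, outside an event of probability $C\delta/d$ we have $o\in W(s^*)$. In that case Lemmas 3.7 and 3.8 show that $o$ survives and that its neighbors do not. Lemmas 3.4 and 3.8, together with (G1), give

$$|nx_o^\infty-m_o|\le d\big(a_o^+(\rho_o)-a_o^-(\rho_o')\big)+Cd/L.$$

By Lemma 3.2 and Markov's inequality, the probability that $o\in W(s^*)$ and the right side exceeds $dL^{-1/4}$ is at most $C\delta L^{1/4}/d=CL^{-1/4}/d$. Lemma 3.3 accounts for the failure of $\mathcal G$. ∎

## 4 Average case analysis

Throughout this section, $G$ runs through a sequence of nearly regular graphs with $d\to\infty$. Fix $s\ge0$. By Theorem 3.1, the unrealized winners up to time $s$ capture $o(n)$ types in expectation. By (3), the expected number of winners up to time $s$ is $O(n/d)$. Hence

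$$\mathbb E\sum_{u\text{ wins by time }s}(m_u/n-x_u^\infty)_+=o(1).\tag{13}$$

It remains to study the race itself.

### 4.1 Fragmentation

**Lemma 4.1 (The free types span few edges).** *For every $\varepsilon>0$ there is $s$ such that, for large $d$, the expected number of edges inside $V_s$ is at most $\varepsilon nd$.*

*Proof.* A winner captures at least $da_u/2$ types, and at most $n$ types are captured in total. By (4),

$$\sum_u\mathbb E\int_0^s\mathbf 1_{u\in V_y}\,a_u(y)^2e^{\Lambda_u(y)}\,dy\le2n.$$

By (2) and (3), the nonnegative variable $-\Lambda_u(0)$ has mean at most 2. So $\Lambda_u(0)<-2/\eta$ with probability at most $\eta$. If $u\in V_s$, $a_u(s)\ge\eta$ and $\Lambda_u(0)\ge-2/\eta$, then the integrand is at least $\eta^2e^{-2/\eta}$ on all of $[0,s]$. Therefore

$$\frac1n\,\mathbb E\sum_{u\in V_s}a_u(s)\le2\eta+\frac{2e^{2/\eta}}{\eta^2s}.$$

Take $\eta=\varepsilon/3$, and then take $s$ large. ∎

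**Theorem 4.2 (Fragmentation).** *With probability $1-o(1)$, the realized winners hold at least $1/2-o(1)$ of the limit mass. Each holds at most $(1+o(1))d/n$. In particular, at least $(1/2-o(1))n/d$ types survive.*

*Proof.* Fix $\varepsilon>0$. By Lemma 4.1, there is $s$ such that $V_s$ spans at most $\varepsilon nd$ edges with probability at least $1-\varepsilon$. Counting the edges that leave $V_s$ then gives

$$(1-L^{-2})d|V_s|-2\varepsilon nd\le d(n-|V_s|).$$

So at least $(1/2-\varepsilon-o(1))n$ types are captured by time $s$. With probability $1-o(1)$, all but $o(n)$ of them are captured by realized winners. Now apply (13) and let $\varepsilon\to0$. The bound on each mass follows from $m_u\le d+1$. ∎

### 4.2 Prediction of the limit

When the codegrees are small, all clocks run at almost the same deterministic speed. Define $\Lambda(y)$ and $q(y)$ by

$$\Lambda+e^\Lambda=y,\qquad q=1/(1+e^\Lambda).$$

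Then $d\Lambda/dy=q$ and $dq/dy=-q^3e^\Lambda$. Also $\Lambda(y)=y-\int_{-\infty}^y(1-q)$, and $q$ decreases from 1 to 0.

**Lemma 4.3 (Self-averaging).** *Suppose that the maximum codegree is $o(d)$, and fix $s$. Then $\mathbb E|a_u(y)-q(y)|\le o(1)\,e^{y/2}$, uniformly in $u$ and in $y\le s$.*

*Proof.* Put $f(y)=\max_u\mathbb E|a_u(y)-q(y)|$ and $\psi(y)=\sup_{y'\le y}e^{-y'/2}f(y')$. By (3), $f(y)\le3e^y$, so $\psi$ is finite. By (2), $\mathbb E|\Lambda_u(y)-\Lambda(y)|\le2e^{y/2}\psi(y)$.

A free type $w$ is captured at rate

$$\lambda_w=\sum_{j\in N[w]\cap V_y}\frac{a_je^{\Lambda_j}}{d-e^{\Lambda_j}}.$$

Replacing each $a_j$ by $q$ and each $\Lambda_j$ by $\Lambda$ turns this into $a_wqe^\Lambda+o(e^y)$. Replacing also $a_w$ by $q$, we obtain

$$\mathbb E|\lambda_w-q^2e^\Lambda|\le Ce^y\big(o(1)+e^{y/2}\psi(y)\big).$$

The drift of $a_u$ is therefore $-a_uq^2e^\Lambda$, up to an error of this size in expectation.

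A win by a type other than $u$ changes $a_u$ by $o(1)$, by the codegree assumption. By (3), the martingale part of $a_u$ up to time $y$ thus has variance at most

$$o(1)\,\mathbb E[1-a_u(y)]+e^y/d=o(e^y).$$

Comparing with the equation for $q$ yields $\psi(y)\le o(1)+C\int_{-\infty}^ye^{y'}\psi(y')\,dy'$. Gronwall's inequality gives $\psi(s)=o(1)$. ∎

**Theorem 4.4 (Prediction).** *Assume one of the following.*

1. *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $d$, every set of at least $\varepsilon n$ types spans at least $c_\varepsilon nd$ edges.*
2. *The maximum codegree is $o(d)$.*

*Then $\mathbb E\|x^\infty-m/n\|_1\to0$.*

*Proof.* In both cases

$$\lim_{s\to\infty}\ \limsup_{d\to\infty}\ \mathbb E|V_s|/n=0.\tag{14}$$

In case 1 this follows from Lemma 4.1 and Markov's inequality. In case 2, near regularity gives $|V_s|/n=\frac1n\sum_ua_u(s)+o(1)$. This tends to $q(s)$ in mean by Lemma 4.3.

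Both $x^\infty$ and $m/n$ sum to 1, so their distance is $2\sum_u(m_u/n-x_u^\infty)_+$. The types of $V_s$ contribute at most $2|V_s|/n$. The remaining terms are bounded by (13). ∎

By convexity, condition 1 holds whenever $V$ can be partitioned into cliques of size $\Omega(d)$. This covers powers of cycles, and Hamming graphs with a bounded number of coordinates. Hamming graphs with a growing number of coordinates, including hypercubes, satisfy condition 2. For $np\ge\ln^6n$, Chernoff bounds show that $G(n,p)$ is nearly regular and satisfies condition 1 with high probability.

**Example 4.5 (A region of attraction).** Arrange six cliques of size $k\to\infty$ in a ring, and join consecutive cliques completely. The first winner captures three cliques. The other three form a path, and their clocks have limiting speeds $2/3,\,1,\,2/3$. If the middle clique wins next, the final shares are $(1/2,1/2)$. Otherwise they are $(1/2,1/3,1/6)$.

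In the limit, the thresholds in each clique form a Poisson process of intensity $e^\sigma d\sigma/3$. If the first win occurs at time $s$, then $Y=2e^s$ is exponential with mean 1. By Theorem 4.4, the fraction of the simplex that leads to shares close to $(1/2,1/2)$ tends to

$$\mathbb E\int_0^\infty\frac Y6\,e^y\exp\Big(-\frac Y6\big(e^y+2e^{2y/3}-3\big)\Big)dy=\int_1^\infty\frac{6\,dw}{(3+w+2w^{2/3})^2}\approx0.56.$$

Choosing the winners in order of initial mass would give $1/3$.

### 4.3 The greedy algorithm and the sizes of the survivors

The *greedy algorithm* scans the types in decreasing order of initial mass, that is, in increasing order of threshold. A type that is free when it is scanned is selected, and captures the free types in its closed neighborhood. Let $g_u$ be the number of types that $u$ captures.

We call the race *synchronized* if there is a continuous, possibly random, function $\bar\Lambda$ with the following property. Fix any $s$ and $\eta>0$. Call $u$ *deviant* if $\sigma_u\le s$ and $|\Lambda_u(y)-\bar\Lambda(y)|>\eta$ at some time $y\le s$ at which $u$ is free. The requirement is that the expected number of deviant types is $o(n/d)$.

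**Lemma 4.6 (Synchronized races are greedy).** *If the race is synchronized and (14) holds, then $\mathbb E\|m-g\|_1=o(n)$.*

*Proof.* Fix $s$ and $\varepsilon>0$. Let $H$ be the subgraph induced by the types with $\sigma_u\le s$. For a type $w$, let $K_r(w)$ be the set of vertices of $H$ within distance $r$, in $H$, of $N[w]\cap V(H)$. Its expected size is bounded in terms of $r$ and $s$.

Consider the paths of $H$ that start in $N[w]$ and have decreasing thresholds. The expected number of such paths with $k$ edges is at most $2e^{s(k+1)}/(k+1)!$. Given $V(H)$, the thresholds in $H$ are independent and have density at most 1. So we can choose $k$, then $\nu$, and then $\eta$, such that each $w$ has the following properties with probability at least $1-\varepsilon$:

- there is no such path with $k$ edges;
- $|K_{2k}(w)|\le\nu$;
- the thresholds in $K_k(w)$ differ pairwise by more than $2\eta$.

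If $j\in K_k(w)$ for one such $w$, then the ball of radius $k$ around $j$ in $H$ has at most $\nu$ vertices. So $j$ belongs to $K_k(w)$ for at most $\nu(d+1)$ types $w$. After discarding $o(n)$ further types in expectation, we may therefore assume that $K_k(w)$ contains no deviant type.

Then, when a member of $K_k(w)$ wins by time $s$, all members with smaller thresholds have already been captured. Otherwise one of them would be free with its clock beyond its threshold.

Suppose that $v$ captures $w$ by time $s$. Let $T\subseteq K_{k-1}(w)$ be the set of vertices on the decreasing paths that start in $N[w]\cap V(H)$. We show, by induction on $\sigma_u$, that a type $u\in T$ with $\sigma_u\le\sigma_v$ wins if and only if the greedy algorithm selects it.

Such a type $u$ is captured no later than $v$, by a member of $K_k(w)$. If $u$ is captured by a neighbor, that neighbor has a smaller threshold and lies in $T$. The neighbor is selected by induction, so $u$ is not. If $u$ wins, then no neighbor of $u$ wins. By induction no neighbor with a smaller threshold is selected, so $u$ is.

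In particular $v$ is selected. A selected member of $N[w]$ with a smaller threshold would have won before $v$, and $w$ would not have been free. So $v$ captures $w$ in the greedy algorithm too. It follows that

$$\mathbb E\|m-g\|_1\le2\big(\varepsilon n+\mathbb E|V_s|\big)+o(n),$$

and (14) finishes the proof. ∎

**Theorem 4.7 (Geometric law).** *In each of the following cases, $\mathbb E\|x^\infty-g/n\|_1\to0$.*

1. *The maximum codegree is $o(d)$. In this case, for every fixed $\theta\in(0,1)$,*
$$\frac dn\,\big|\{u:x_u^\infty\ge\theta d/n\}\big|\to\ln(1/\theta)\quad\text{in probability}.$$
2. *The graph is $G(n,p)$ with fixed $p\in(0,1)$. In this case, for every fixed $k$, the $k$th largest entry of $x^\infty$ tends in probability to $p(1-p)^{k-1}$.*

*Proof.* By Theorem 4.4 and Lemma 4.6, the first assertion follows once we show that the race is synchronized.

*Case 1.* Take $\bar\Lambda=\Lambda$. By Lemma 4.3 and (2), $\sup_{y\le s}|\Lambda_u(y)-\Lambda(y)|$ tends to zero in probability, uniformly in $u$. The same holds in the modified race in which $u$ is forbidden to win, since the two races agree until $s$ when $\sigma_u>s$. The modified race is independent of $\sigma_u$, and it agrees with the true race while $u$ is free. So $u$ is deviant with probability $(e^s/d)\,o(1)$, and the race is synchronized.

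By (4) and Lemma 4.3, all but $o(n/d)$ of the winners up to time $s$ have $m_u=(q(y)+o(1))d$, where $y$ is the time of the win. The winners in a fixed interval $[y,y']$ capture $(q(y)-q(y')+o(1))n$ types. Both statements hold in probability. Take $s$ with $q(s)<\theta$, and divide the time into intervals on which $q$ is nearly constant. The number of winners up to time $s$ with $m_u\ge\theta d$ is then

$$\frac nd\Big(\int_\theta^1\frac{dq}q+o(1)\Big).$$

There are at most $|V_s|/(\theta d)$ later winners of this size, which is negligible as $s\to\infty$. By Theorem 4.4 and continuity in $\theta$, the count transfers from $m/n$ to $x^\infty$.

*Case 2.* By Chernoff bounds, with high probability

$$|N_u\setminus N[J]|=\big(p(1-p)^{|J|}+o(1)\big)n$$

for all sets $J$ with $|J|\le\ln\ln n$ and all $u\notin J$. So after $i\le\ln\ln n$ wins, every free type has speed $(1-p)^i+o(1)$. Let $\bar\Lambda(y)=y$ until the first win, and let $\bar\Lambda$ have speed $(1-p)^i$ after $i$ wins. The time of the first win is bounded in probability, and the number of types with $\sigma_u\le s$ has bounded second moment. Hence the race is synchronized.

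The $k$th winner captures $(p(1-p)^{k-1}+o(1))n$ types and leaves $((1-p)^k+o(1))n$ types free. This determines the largest entries of $m/n$, and Theorem 4.4 transfers them to $x^\infty$. ∎

## 5 Bound on the number of types under births and deaths

In the extended model of [8], each step consists of a migration, possibly a birth, and deaths. Mai et al. proved a logarithmic bound on the number of types when the birth probability is at least 512 times the maximum slope of the functions $F_{uv}$. We use only the following properties of their model, and we allow arbitrary, changing graphs.

- Migration moves mass only from smaller to larger types.
- A newborn type takes at least a fraction $\beta\in(0,1)$ of every existing type.
- In the death phase, types of mass at most $\epsilon\in(0,1)$ are removed and their mass is given to other types. Afterwards every type has mass at least $\epsilon$.

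**Theorem 5.1 (No explosion at any birth rate).** *Let $k$ be the least integer with $(1-\beta)^k<\epsilon$, so that $k\le1+\beta^{-1}\ln(1/\epsilon)$. Once $k$ births have occurred, there are at most $k$ types at the end of every step.*

*Proof.* Let $M_i$ be the mass outside the $i$ largest types, so that $M_0=1$. Migration does not increase $M_i$, as in Lemma 2.1.

Neither does a death phase. If at most $i$ types remain after it, then $M_i=0$. Otherwise, take the $i$ types that were largest before the phase. Those that remain have lost nothing. Each one that died had mass at most $\epsilon$, and can be replaced by a different remaining type, whose mass is at least $\epsilon$.

At a birth, consider the newborn type together with the $i$ largest old types. This shows that the new $M_{i+1}$ is at most $1-\beta$ times the old $M_i$. By induction, after $b$ births we have $M_i\le(1-\beta)^i$ for all $i\le b$. For $b\ge k$ this gives $M_k<\epsilon$, so there is no type outside the $k$ largest. ∎

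## 6 Conclusion

On nearly regular graphs of large degree, a race that does not depend on the migration rule predicts asymptotically at least half of the limit mass. Under either condition of Theorem 4.4, it predicts almost all of it. Several questions remain open.

- **Small survivors:** Our estimates do not count the survivors of mass $o(d/n)$. For codegrees $o(d)$, Theorem 4.7 shows that the total number of survivors is $\omega(n/d)$. Is it $(1+o(1))(n/d)\ln d$ on sparse random regular graphs?
- **Irregular graphs and unequal influences:** If the degrees, or the slopes $F_{uv}'(0)$, vary by constant factors, the wins can be spread over a much longer period. Our Gronwall argument does not cover this case.
- **Degenerate rules:** We require $F'(0)>0$. Does the same race describe the cubic rule $F(z)=z^3$?
- **Bounded degree:** Can one type acquire a constant share of the population, with probability bounded away from zero, on large graphs of bounded degree?
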